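# Adaptive Safety from Model-Wise Barrier Certificates: A Separation Theorem and a Polytope Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks when a Control Barrier Function (CBF) that is valid for each candidate model separately is enough for safe adaptive control. The plant is discrete-time and input-affine, its state is measured, and its disturbances range over a known compact convex set. Both the drift and the input matrix may depend nonlinearly on an unknown parameter. Suppose that the input set is a polytope, and that the barrier is common to all models and is a minimum of finitely many convex Lipschitz functions. Then a safety filter based on voting is always feasible, and its barrier deficit is at most a constant times the prediction loss of an arbitrary estimator. The constant does not depend on the model class, but is necessarily exponential in the number of inputs. For Lipschitz families with $q$ parameters, this gives safety for all time with a margin linear in $q$, without persistent excitation. The geometric restriction is essential. For compact convex safe and input sets with interior, and $N$ models that can each reach the safe set robustly in one step, the deterministic minimax number of unsafe steps has order $\log N$ if both sets are polytopes. Otherwise, it is exactly $N-1$.

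## 1 Introduction

CBFs turn a state constraint into a condition on the input, which a safety filter can impose on any nominal controller [2], [3]. Since this condition is evaluated on a model, adaptive extensions have been developed for systems with unknown parameters [4], [5], [6]. Liu, Alan, Shi, and De Schutter [1] gave a discrete-time version in which the estimator is designed independently of the filter. In these works, the parameter enters linearly and the input matrix is known. Moreover, the certificate in [1] asks for *one input that works for all parameters*. Adaptation then reduces conservatism, but it is not needed for safety. Nonlinear parameterizations and active exploration are listed in [1] as future work.

The natural requirement has the quantifiers in the other order: *for each parameter, some input works*. This is what a designer would need if the parameter were known. Ho, Le, Doyle, and Yue [7] obtained finite mistake bounds from model-wise assumptions of this kind. When the sets of consistent parameters are convex, their bounds follow from convex body chasing [8], [9]. For general model classes, their bound is proportional to a packing number, which is exponential in the number of parameters. Regret that is logarithmic in the number of models is known under stochastic noise and persistent excitation [10]. Bounded adversarial disturbances, however, can hide the differences between models even during an unsafe step. Majority voting among learned filters has been studied empirically [11], and model-bank filters have been analyzed under the assumption that they remain feasible [12].

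This paper shows that a model-wise certificate suffices under conditions on the geometry of the constraints, with no structure required of the parameterization. The contributions are as follows:

- **Separation.** Consider a polytopic input set and a common barrier that is a minimum of $p$ convex Lipschitz functions. For every distribution over models, there is an input such that each of the $p$ constraints is accepted by a fraction $1/K$ of the models. Here $K$ depends only on $p$ and the input set. As a result, any estimator with bounded cumulative prediction loss yields safety up to a proportional margin (Theorems 1 and 2).
- **Logarithms of covering numbers.** Under the same conditions, the barrier inequality fails at most $K\ln N$ times for $N$ models. For Lipschitz families with $q$ parameters, a margin of order $Kq$ suffices, even with unknown control directions (Theorem 3). For smooth barriers and regular dynamics sampled with period $h$, the parameter uncertainty costs a margin of order $Kqh$ (Corollary 1).
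- **Dichotomy.** For convex bodies as safe and input sets, and models with one-step recovery, the minimax number of unsafe steps is logarithmic in $N$ when both bodies are polytopes. In every other case, no deterministic controller improves in the worst case on trying the models one at a time (Theorem 4). The order $p^m$ of $K$ for $m$ inputs is optimal (Theorem 5).

Several ingredients have precedents. Counting mistakes by discarding a fixed fraction of hypotheses is classical for finitely many actions [13], and reductions from decision making to online regression appear in [14]. Entropy-integral bounds for realizable online prediction are given in [15], [16], and the estimator below uses multiscale entropy in the spirit of [17]. The covering lemma behind Theorem 1 is a quantitative relative of Hoffman's theorem [18]. Its proof adapts an extremal-point argument used to count the holes in a union of convex sets [19].

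Section 2 gives preliminaries, and Section 3 presents the filter. Estimators are constructed in Section 4, and sampled-data systems are treated in Section 5. Section 6 contains the lower bounds, and Section 7 concludes. Proofs are in the appendices.

## 2 Preliminaries

This section introduces the system class, the barriers, and the interface between the estimator and the filter.

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$, its closed unit ball is $\mathbb B$, and $\mathrm{dist}_{\mathcal A}$ is the Euclidean distance to $\mathcal A$. The $i$-th entry of $x$ is $x[i]$, and $[a]_+:=\max\{a,0\}$. A polytope is a bounded polyhedron. A convex body is a compact convex set with non-empty interior. Shannon entropy $H$ and relative entropy $\mathrm{KL}$ use natural logarithms.

### 2.2 System description

Consider the system

$$x_{t+1}=f(x_t,u_t;\theta^*)+w_t,\qquad f(x,u;\theta)=f_{\rm d}(x;\theta)+g(x;\theta)u. \tag{1}$$

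The state $x_t\in\mathbb R^n$ is measured. The disturbance $w_t$ is an arbitrary element of a known non-empty compact convex set $\mathcal W$. The constant parameter $\theta^*$ lies in a known compact metric space $(\Theta,\rho)$. The maps $f_{\rm d}$ and $g$ are continuous in $\theta$, and no regularity in $x$ is assumed. Except in Theorem 4, the input set $\mathcal U\subset\mathbb R^m$ is a polytope with non-empty interior and $r$ facets.

Let $\mathcal X\subseteq\mathbb R^n$ be the operating region. The following assumption is used only where stated.

**Assumption 1.** For all $x\in\mathcal X$, $u\in\mathcal U$, and $\theta,\theta'\in\Theta$,
$$\|f(x,u;\theta)-f(x,u;\theta')\|\le\rho(\theta,\theta').$$

### 2.3 Robust safe control

The barrier has the form

$$B(x)=\min_{1\le j\le p}B_j(x), \tag{2}$$

where each $B_j:\mathbb R^n\to\mathbb R$ is convex and $L$-Lipschitz, with $L>0$. Affine functions $B_j$ describe polyhedral safe sets, and signed distances describe the avoidance of convex obstacles.

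Let $\alpha:\mathbb R\to\mathbb R$ be strictly increasing, with $\alpha(0)=0$ and $\alpha(s)\le s$ for $s\ge0$. The robust barrier condition for the model $\theta$ is

$$B\big(f(x,u;\theta)+w\big)\ge B(x)-\alpha(B(x))\quad\text{for all }w\in\mathcal W. \tag{3}$$

Along a trajectory, the *barrier deficit* is
$$d_t:=\big[B(x_t)-\alpha(B(x_t))-B(x_{t+1})\big]_+.$$

### 2.4 Online parameter estimation

The prediction loss of a model and the set of unfalsified models are

$$\ell_t(\theta):=\mathrm{dist}_{\mathcal W}\big(x_{t+1}-f(x_t,u_t;\theta)\big),\qquad \Theta_t:=\{\theta\in\Theta\mid \ell_s(\theta)=0\ \text{for all } s<t\}.$$

In particular, $\ell_t(\theta^*)=0$. An *estimator* maps $(x_0,u_0,\dots,x_t)$ to a Borel probability measure $\mu_t$ on $\Theta$. Point estimators correspond to Dirac measures.

**Definition 1 (Loss budget).** An estimator has budget $R$ if
$$\sum_{t<T}\int\ell_t\,d\mu_t\le R$$
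for every $T$, every $\theta^*\in\Theta$, and every trajectory of (1) with inputs in $\mathcal U$ and $x_0,\dots,x_{T-1}\in\mathcal X$.

This property does not involve the barrier, and it does not require convergence to $\theta^*$.

## 3 Adaptive safe control with model-wise certificates

This section states the certificate, constructs the filter, and discusses its implementation.

### 3.1 Problem formulation

**Definition 2 (Model-wise DT-CBF).** A function $B$ of the form (2) is a model-wise Discrete-Time CBF (DT-CBF) on $\mathcal X$ if, for every $x\in\mathcal X$ and every $\theta\in\Theta$, some $u\in\mathcal U$ satisfies (3).

The inputs that satisfy (3) for two different models may form disjoint sets. Some deficit is therefore unavoidable in general. The objective is to bound the total deficit, so that a fixed tightening of the constraint absorbs it.

### 3.2 The voting filter

A model $\theta$ *accepts $u$ for constraint $j$* at $x$ if
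$$\min_{w\in\mathcal W}B_j\big(f(x,u;\theta)+w\big)\ge B(x)-\alpha(B(x)).$$
Define

$$K:=(m^2+m+1)\sum_{i=0}^m\binom{p+r}{i}, \tag{4}$$

and define the admissible input set

$$\mathcal U_{\rm v}(x,\mu):=\Big\{u\in\mathcal U\ \Big|\ \mu\{\theta\text{ accepts }u\text{ for constraint }j\}\ge\tfrac1K\ \text{ for all }j\Big\}. \tag{5}$$

Each constraint is voted on separately. No model is required to accept the input for all constraints at once.

**Theorem 1 (Separation).** Let $\mathcal U$ be a polytope and $B$ a model-wise DT-CBF on $\mathcal X$.

1. For every $x\in\mathcal X$ and every Borel probability measure $\mu$ on $\Theta$, the set $\mathcal U_{\rm v}(x,\mu)$ is non-empty and compact.
2. If $x_t\in\mathcal X$ and $u_t\in\mathcal U_{\rm v}(x_t,\mu_t)$, then

$$\mu_t\{\ell_t\ge d_t/L\}\ge\frac1K,\qquad\text{and hence}\qquad d_t\le KL\int\ell_t\,d\mu_t. \tag{6}$$

For $m=1$, both statements also hold with $K=2p$.

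The proof is given in Appendix A. For any nominal input, the safety filter selects

$$u_t\in\operatorname*{arg\,min}_{u\in\mathcal U_{\rm v}(x_t,\mu_t)}\|u-u_{{\rm nom},t}\|. \tag{7}$$

By (6), every step with a deficit falsifies a fixed fraction of the current estimate. For this reason, no probing signal is needed.

**Theorem 2 (Safety and inherent robustness).** Under the conditions of Theorem 1, let the estimator have budget $R$. Put $M:=KLR$ and $V_t:=[-B(x_t)]_+$, and suppose that $\{B\ge -V_0-M\}\subseteq\mathcal X$. Then (7) is feasible at all times. For every true parameter, disturbance sequence, and nominal input sequence,
$$\sum_{t\ge0}d_t\le M,\qquad B(x_t)\ge -V_0-M\ \text{ for all }t,\qquad \lim_{t\to\infty}V_t=0.$$

The proof is given in Appendix B. If the physical constraint is $B\ge -M$ and $B(x_0)\ge0$, then that constraint is never violated. The margin $M$ depends on neither the horizon nor $\alpha$.

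**Remark 1.** Consider $x_{t+1}=\sigma(u_t-\vartheta)+w_t$, where $\sigma\in\{-1,1\}$ and $\vartheta\in[-1,1]$ are unknown. Let $\mathcal U=\mathcal W=[-1,1]$, $B(x)=\min\{1-x,1+x\}$, and $\alpha(s)=s$. Each model has exactly one safe input, so no robust certificate of the form (3) holds. Under the uniform measure, the averaged model has zero input gain, and every input satisfies (3) only for a null set of models. Nevertheless, each of the two constraints is accepted by half of the models.

### 3.3 Practical implementation

Suppose that the $B_j$ are affine and that $\mu_t$ has $N$ atoms. Then (5) is a finite union of polyhedra bounded by at most $pN+r$ hyperplanes. A solution of (7) is the projection of the nominal input onto an intersection of at most $m$ of them. Enumeration therefore takes time polynomial in $N$, $p$, and $r$ for fixed $m$.

If $\mu_t(\Theta_t)=1$, a nominal input in $\mathcal U$ that satisfies (3) for all unfalsified models passes the filter unchanged.

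**Remark 2.** The motor example of [1] has one input and two affine barriers, so one may take $K=4$. Its model remains of the form (1) when the inductance and inertia are also unknown.

## 4 Online estimation and causal synthesis

For finite $\Theta$, the uniform measure on $\Theta_t$ is sufficient. For a continuum of models, set-membership estimation is carried out at all resolutions simultaneously.

Let $D>0$ be the diameter of $\Theta$, and let $\mathcal N(\varepsilon)$ be the smallest size of an $\varepsilon$-net of $\Theta$. Define
$$\mathcal E:=\int_0^D\ln\mathcal N(\varepsilon)\,d\varepsilon.$$
For $k\ge1$, put $\varepsilon_k:=2^{-k}D$ and fix a smallest $\varepsilon_k$-net $\Xi_k\subseteq\Theta$. Let

$$\Omega_t:=\Big\{(\theta,\xi_1,\xi_2,\dots)\in\Theta\times\prod_{k\ge1}\Xi_k\ \Big|\ \rho(\theta,\xi_k)\le\varepsilon_k,\ \ \ell_s(\xi_k)\le\varepsilon_k\ \text{ for all }k\text{ and }s<t\Big\}.$$

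For a probability measure $P$ on $\Omega_t$, write $P^k$ for the law of $\xi_k$. The estimator chooses

$$P_t\in\operatorname*{arg\,max}_{P(\Omega_t)=1}\ \mathcal H(P),\qquad \mathcal H(P):=\sum_{k\ge1}\varepsilon_kH(P^k), \tag{8}$$

and outputs the law $\mu_t$ of $\theta$ under $P_t$. At each step, the controller measures $x_t$, updates $\mu_t$, and solves (7). The synthesis is therefore causal and deterministic.

**Theorem 3 (Adaptive safety).** Let $\mathcal U$ be a polytope and $B$ a model-wise DT-CBF on $\mathcal X$, and let the input be given by (7).

1. Suppose that $|\Theta|=N$ and $\mathcal X=\mathbb R^n$. If $\mu_t$ is uniform on $\Theta_t$, then $d_t>0$ for at most $K\ln N$ values of $t$.
2. Suppose that Assumption 1 holds and $\mathcal E<\infty$. While the state remains in $\mathcal X$, the estimator (8) is well defined and satisfies $\mu_t(\Theta_t)=1$. It has budget $4\mathcal E$.
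3. Suppose that Assumption 1 holds, $\Theta\subset\mathbb R^q$, and $\rho$ is induced by a norm. Then (8) has budget $5qD$, and Theorem 2 applies with
$$M=5KLqD.$$

The proof is given in Appendix C. The set $\Theta$ need not be convex or connected, and the parameter need not be identifiable.

**Remark 3.** For general norms, linear growth in $q$ cannot be avoided. Take $\Theta=[-1,1]^q$ with the maximum norm, $\mathcal U=[-1,1]$, and $\mathcal W=\{0\}$. For $x=(b,e,s)$, let $B=\min\{b-e,b+e\}$ and
$$b^+=(1-\kappa)B(x),\qquad e^+=u-\theta[s],\qquad s^+=s+1,$$
where $\theta[s]:=0$ for $s\notin\{1,\dots,q\}$. Then $B(x^+)=(1-\kappa)B(x)-|u-\theta[s]|$, so Definition 2 holds with $\alpha$ linear of slope $\kappa$. Start from $(0,0,1)$, and choose each $\theta[s]\in\{-1,1\}$ at distance at least one from the input. For $\kappa=1/(2q)$, this forces $B(x_q)\le-q/2$ against any deterministic causal controller.

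## 5 Sampled-data systems

Under fast sampling, smooth barriers can be linearized, and their convexity is no longer needed. Consider
$$\dot x=F(x,u;\theta^*)+w,$$
where $F$ is affine in $u$ and $w(\cdot)$ is measurable with values in $\mathcal W$. Let $\Theta\subset\mathbb R^q$ have diameter $D$ in a metric $\rho$ induced by a norm.

**Corollary 1.** Let $\mathcal U$ be a polytope, and assume the following.

- On $\mathbb R^n\times\mathcal U\times\Theta$, the map $F$ is $\Lambda$-Lipschitz in $x$ and $1$-Lipschitz in $\theta$, and $\|F+w\|\le\bar v$ for all $w\in\mathcal W$.
- The functions $b_1,\dots,b_p$ have $\Lambda_b$-Lipschitz gradients of norm at most $L$.
- There are $\kappa,\bar b>0$ such that, for every $\theta$ and every $x$ with $\min_jb_j(x)\ge-\bar b$, some $u\in\mathcal U$ satisfies
$$\nabla b_j(x)^\top\big(F(x,u;\theta)+w\big)\ge-\kappa b_j(x)\quad\text{for all }j\text{ and all }w\in\mathcal W.$$

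Put
$$C:=5KLqD+L\bar v+\frac{L\Lambda\bar v+\Lambda_b\bar v^2}{2\kappa}.$$
For every period $0<h\le\min\{1/\kappa,\bar b/C\}$, there is a zero-order-hold safety filter under which $\min_jb_j(x(0))\ge0$ implies $\min_jb_j(x(\tau))\ge-Ch$ for all $\tau\ge0$.

The proof is given in Appendix B. With the other constants fixed, a sampling rate linear in $q$ achieves any prescribed margin.

## 6 Fundamental limits

Polytopes are often viewed as a modeling convenience, since they approximate every convex body. This section shows that they determine whether a logarithmic mistake bound exists.

Let $\mathcal S\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$ be convex bodies.

**Definition 3 (Minimax number of unsafe steps).** An *$N$-model instance* consists of $N$ models of the form (1), a polytope $\mathcal W$, and a state $x_0\in\mathcal S$. For every model $\theta$ and every $x\in\mathbb R^n$, some $u\in\mathcal U$ must satisfy $f(x,u;\theta)+\mathcal W\subseteq\mathcal S$. Define
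$$\mathcal V_N(\mathcal S,\mathcal U):=\sup_{\text{instances}}\ \inf_{\text{controllers}}\ \sup_{\theta^*,\,(w_t)}\ \#\{t\mid x_t\notin\mathcal S\},$$
where the controllers are deterministic and causal, and know the instance.

**Theorem 4 (Polytope dichotomy).** For every $N\ge1$, the following hold.

1. If $\mathcal S$ and $\mathcal U$ are polytopes with $p$ and $r$ facets, then
$$\lfloor\log_2N\rfloor\le\mathcal V_N(\mathcal S,\mathcal U)\le K\ln N.$$
2. If at least one of them is not a polytope, then
$$\mathcal V_N(\mathcal S,\mathcal U)=N-1.$$

Both lower bounds are attained with models that do not depend on the state.

**Theorem 5 (Optimal order of $K$).** For every $m$, there is $c_m>0$ with the following property. For every convex body $\mathcal U\subset\mathbb R^m$ that is a polytope, every $n\ge5m+6$, and every $N\ge n^{2m}$,
$$\mathcal V_N([0,1]^n,\mathcal U)\ge c_mn^m\ln N.$$

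The proofs are given in Appendices D and E. The cube has $p=2n$ facets. Hence, for fixed $\mathcal U$ and in the stated range, the minimax number of unsafe steps has exact order $p^m\ln N$.

The violations used for Theorem 4 can be small. The next result shows that curvature also destroys the uniform margin of Theorem 3. It uses a concave quadratic barrier, which is a common choice because it makes the usual filter convex.

**Proposition 1.** Let $x=(b,y)\in\mathbb R\times[0,1]^3$, $B(x)=b-\|y\|^2$, and $\mathcal U=\Theta=[0,1]^3$. Consider
$$b^+=(1-\kappa)B(x)+2\theta^\top u-\|\theta\|^2+w,\qquad y^+=u,\qquad w\in[0,3].$$
Every model can satisfy (3) with $\alpha(s)=\kappa s$, and Assumption 1 holds with $\rho(\theta,\theta')=2\sqrt3\|\theta-\theta'\|$. However, if $\kappa=\nu^{-3}$ for an integer $\nu\ge2$, every deterministic causal controller admits a trajectory from $x_0=0$ with $\inf_tB(x_t)\le-\nu/8$.

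The proof is given in Appendix D.

**Remark 4.** A common barrier is also needed in general. Let $\theta\in\{1,\dots,N\}$ and $u,w\in[0,N]$, and consider
$$a^+=u,\qquad s^+=1,\qquad b^+=w-|a-s\theta|.$$
Model $\theta$ can keep its own polyhedron $\{a=s\theta,\ b\ge0\}$ invariant, and all these polyhedra contain the origin. Start there. From the second transition on, the outcome $b^+=-1/2$ falsifies at most one model. Thus $N-1$ violations of $b\ge0$ can be forced.

## 7 Conclusions and future work

For input-affine systems with polytopic inputs and a common barrier of the form (2), adaptive safety reduces to online prediction. The reduction needs no common safe input, linear parameterization, known input matrix, or persistent excitation. Among convex bodies, polytopes are exactly the safe and input sets that admit a logarithmic bound on the number of unsafe steps.

Three questions remain. The estimator (8) solves an infinite-dimensional convex program, and no efficient implementation is claimed. The order of $K$ is proved optimal for the number of unsafe steps, but not for the margin. Finally, the analysis assumes exact state measurements.

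## Appendix A. Proof of Theorem 1

The key step is that a bounded number of points can certify a convex cover of a polytope.

**Lemma 1.** Let the open sets $A_1,\dots,A_p\subseteq\mathbb R^m$ cover $\mathcal U$. There are finite sets $E_j\subseteq A_j$ with $\sum_j|E_j|\le K$ such that any open convex sets $O_j\supseteq E_j$, $j=1,\dots,p$, cover $\mathcal U$. For $m=1$, the bound $2p$ also holds.

*Proof.* By compactness, there are compact sets $A_j'\subseteq A_j$ whose interiors cover $\mathcal U$. Put $C_j:=\operatorname{conv}A_j'$. For $m=1$, the endpoints of the intervals $C_j$ give the bound $2p$.

For general $m$, write $\mathcal U=\{u\mid a_k^\top u\le b_k,\ k=1,\dots,r\}$ and put $C_{p+k}:=\{u\mid a_k^\top u\ge b_k\}$. For an index set $I$, let $C_I:=\bigcap_{i\in I}C_i$, with $C_\emptyset=\mathbb R^m$.

*Step 1: choice of the points.* For each $I\subseteq\{1,\dots,p+r\}$ with $|I|\le m$ and $C_I\ne\emptyset$, let $z_I$ be the unique point of least norm in $C_I$. Add points to the sets $E_j$ as follows.

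- For each $j\in I$ with $j\le p$, add to $E_j$ at most $m+1$ points of $A_j'$ whose convex hull contains $z_I$. They exist by Carathéodory's theorem.
- If $z_I\in\mathcal U$, choose $j(I)$ with $z_I\in\operatorname{int}A'_{j(I)}$, and add $z_I$ to $E_{j(I)}$.

Each $I$ contributes at most $m(m+1)+1$ points, so the total is at most $K$.

*Step 2: auxiliary sets.* Let $O_j\supseteq E_j$ be open and convex. For small $\eta>0$, the closed convex set
$$P_j:=C_j\cap(\operatorname{conv}E_j+\eta\mathbb B)$$
lies in $O_j$ for every $j\le p$. Put $P_{p+k}:=C_{p+k}$ and $P_I:=\bigcap_{i\in I}P_i$. The construction gives two properties:

(a) $z_I\in P_I\subseteq C_I$, so $z_I$ is also the unique point of least norm in $P_I$.

(b) If $z_I\in\mathcal U$, then $z_I\in\operatorname{int}P_{j(I)}$.

The set $G:=\mathbb R^m\setminus\bigcup_{i\le p+r}P_i$ is open and contained in $\mathcal U$. If $G$ is empty, then the closed sets $P_1,\dots,P_p$ cover $\operatorname{int}\mathcal U$ and hence $\mathcal U$, which proves the lemma.

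*Step 3: $G$ is empty.* Otherwise, let $v$ have maximal norm in $\overline G$. Since $G$ is open, $v\notin G$. Thus $J:=\{i\mid v\in P_i\}$ is non-empty.

Suppose that some $z\in P_J$ has $\|z\|<\|v\|$. For small $s>0$, the point $v+s(v-z)$ has norm greater than $\|v\|$ and lies in no $P_i$ with $i\notin J$. Both properties also hold for $y':=y+s(y-z)$ when $y\in G$ is close enough to $v$. The first gives $y'\notin G$, and the second then gives $y'\in P_i$ for some $i\in J$. By convexity, $y=(y'+sz)/(1+s)\in P_i$, contradicting $y\in G$.

Therefore the sets $P_i$, $i\in J$, and the ball $\{u\mid\|u\|<\|v\|\}$ have empty intersection. By Helly's theorem, at most $m+1$ of these convex sets already have empty intersection. The ball is among them, since the others contain $v$. So $v$ is the point of least norm in $P_I$ for some $I\subseteq J$ with $|I|\le m$. By (a), $v=z_I$. Since $v\in\mathcal U$, (b) gives $v\in\operatorname{int}P_{j(I)}$, contradicting $v\in\overline G$. ∎

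*Proof of Theorem 1.* Fix $x\in\mathcal X$ and put $\beta_j(y):=B_j(y)-B(x)+\alpha(B(x))$. Only the following property is used:

**(T)** The functions $\beta_j$ are convex and $L$-Lipschitz. For every $\theta$, some $u\in\mathcal U$ makes all of them non-negative on $f(x,u;\theta)+\mathcal W$.

Let $s_j(u,\theta):=\min_{w\in\mathcal W}\beta_j(f(x,u;\theta)+w)$, so that acceptance means $s_j\ge0$. The function $s_j$ is continuous on $\mathbb R^m\times\Theta$. It is convex in $u$, because it is a partial minimum of a jointly convex function over a convex set.

By the reverse Fatou lemma, $u\mapsto\mu\{s_j(u,\cdot)\ge0\}$ is upper semicontinuous. Hence the sets
$$A_j:=\big\{u\in\mathbb R^m\mid\mu\{s_j(u,\cdot)\ge0\}<1/K\big\}$$
are open, and $\mathcal U_{\rm v}(x,\mu)=\mathcal U\setminus\bigcup_jA_j$ is compact.

Suppose that it is empty, and take the sets $E_j$ from Lemma 1. There are at most $K$ pairs $(j,u)$ with $u\in E_j$, and each is accepted with probability less than $1/K$. Thus some model $\theta$ accepts none of them. The open convex sets $O_j:=\{u\mid s_j(u,\theta)<0\}$ contain $E_j$, so they cover $\mathcal U$. This contradicts (T) and proves statement 1.

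For statement 2, take $x=x_t$, so that $d_t=\max_j[-\beta_j(x_{t+1})]_+$. Let $j$ attain this maximum. The point $x_{t+1}$ is within distance $\ell_t(\theta)$ of $f(x_t,u_t;\theta)+\mathcal W$. If $\theta$ accepts $u_t$ for constraint $j$, it follows that $\beta_j(x_{t+1})\ge-L\ell_t(\theta)$, and so $\ell_t(\theta)\ge d_t/L$. These models have mass at least $1/K$, which gives (6). ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* For $v\ge0$, let $\sigma(v):=\min\{v,-\alpha(-v)\}$. This function is increasing, and positive for $v>0$. By the definition of $d_t$,
$$-B(x_{t+1})\le-B(x_t)+\alpha(B(x_t))+d_t.$$
The right-hand side is at most $d_t$ when $B(x_t)\ge0$. Otherwise, it equals $V_t+\alpha(-V_t)+d_t$. In both cases,

$$V_{t+1}\le V_t-\sigma(V_t)+d_t. \tag{9}$$

We have $x_0\in\mathcal X$. If $x_0,\dots,x_{T-1}\in\mathcal X$, then the filter is feasible at these states, and (6) gives $\sum_{t<T}d_t\le M$. By (9), $V_T\le V_0+M$, so $x_T\in\mathcal X$. Induction proves feasibility and the first two claims. Summing (9) gives $\sum_t\sigma(V_t)\le V_0+M$, and hence $V_t\to0$. ∎

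*Proof of Corollary 1.* The samples $x_t:=x(th)$ obey (1) with $f=x+hF$ and disturbance set $h\mathcal W+\tfrac12\Lambda\bar vh^2\mathbb B$. Assumption 1 holds with the metric $h\rho$. On $\mathcal X:=\{\min_jb_j\ge-\bar b\}$, the affine functions
$$\beta_j(y):=\nabla b_j(x)^\top(y-x)+h\kappa b_j(x)+\tfrac12L\Lambda\bar vh^2$$
satisfy (T). Use them to define acceptance and $d_t$, and use the estimator (8). Its budget is proved in Appendix C without reference to a barrier. While the samples remain in $\mathcal X$, we obtain $\sum_td_t\le5KLqDh$.

Let $c:=(L\Lambda\bar v+\Lambda_b\bar v^2)/2$. Since $\|x_{t+1}-x_t\|\le\bar vh$, Taylor's inequality gives
$$b_j(x_{t+1})\ge(1-h\kappa)b_j(x_t)-ch^2-d_t.$$
By induction, $b_j(x_t)\ge-ch/\kappa-5KLqDh\ge-\bar b$, so all samples lie in $\mathcal X$. Between samples, $b_j$ decreases by at most $L\bar vh$. ∎

## Appendix C. Proof of Theorem 3

*Statement 1.* If $d_t>0$, then (6) gives $|\Theta_{t+1}|\le(1-1/K)|\Theta_t|$. Since $\theta^*$ is never removed, this happens at most $K\ln N$ times.

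*Statement 2.* By Assumption 1, each $\ell_t$ is $1$-Lipschitz. Since it vanishes at $\theta^*$, it takes values in $[0,D]$. The sets $\Omega_t$ are compact and nested. They are non-empty, because they contain $\theta^*$ together with its nearest net points. On $\Omega_t$, we have $\ell_s(\theta)\le2\varepsilon_k$ for all $k$ and $s<t$, so $\theta\in\Theta_t$. Moreover,

$$0\le\mathcal H(P)\le S:=\sum_{k\ge1}\varepsilon_k\ln\mathcal N(\varepsilon_k)\le2\mathcal E. \tag{10}$$

The series defining $\mathcal H$ converges uniformly. Hence $\mathcal H$ is weakly continuous, and the maximum in (8) is attained.

Put $P:=P_t$, $Q:=P_{t+1}$, and $P_\lambda:=(1-\lambda)P+\lambda Q$ for $0<\lambda<1$. For each $k$,
$$H(P_\lambda^k)=(1-\lambda)\big[H(P^k)+\mathrm{KL}(P^k\|P_\lambda^k)\big]+\lambda\big[H(Q^k)+\mathrm{KL}(Q^k\|P_\lambda^k)\big].$$
Since $P_\lambda$ is supported on $\Omega_t$, we have $\mathcal H(P_\lambda)\le\mathcal H(P)$. It follows that
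$$\mathcal H(P)-\mathcal H(Q)\ge\sum_k\varepsilon_k\mathrm{KL}(Q^k\|P^k_\lambda).$$

The measure $Q^k$ vanishes on $F_k:=\{\xi\in\Xi_k\mid\ell_t(\xi)>\varepsilon_k\}$. By Jensen's inequality,
$$\mathrm{KL}(Q^k\|P_\lambda^k)\ge-\ln\big(1-P_\lambda^k(F_k)\big)\ge(1-\lambda)P^k(F_k).$$
On $\Omega_t$, the inequality $\ell_t(\theta)>2\varepsilon_k$ implies $\xi_k\in F_k$. Letting $\lambda\to0$ gives
$$\mathcal H(P_t)-\mathcal H(P_{t+1})\ge\int\sum_k\varepsilon_k\mathbf 1\{\ell_t>2\varepsilon_k\}\,d\mu_t\ge\frac12\int\ell_t\,d\mu_t.$$
To check the last step, let $0<\ell\le D$ and let $k$ be the least index with $2\varepsilon_k<\ell$. Then $k\ge2$, and the sum equals $\varepsilon_{k-1}\ge\ell/2$.

Summing over $t$ and using (10) gives the budget $2S\le4\mathcal E$.

*Statement 3.* The standard volume bound gives $\mathcal N(\varepsilon)\le(1+2D/\varepsilon)^q$. Hence $\mathcal E<\infty$ and $\mathcal N(\varepsilon_k)\le(3\cdot2^k)^q$. Therefore
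$$2S\le2qD\sum_{k\ge1}2^{-k}(\ln3+k\ln2)=2qD\ln12<5qD.\qquad∎$$

## Appendix D. Proofs of Theorem 4 and Proposition 1

In each lower bound, an adversary selects the next state after seeing the input, while keeping at least one model unfalsified. This is legitimate against a deterministic controller: any surviving model, with the disturbances it implies, reproduces the same finite trajectory.

Two standard facts about convex bodies are used [20]. A convex body is the closed convex hull of its exposed points. Its regular boundary points, meaning those with a unique outer unit normal, are dense in its boundary.

*Upper bounds in Theorem 4.* Apply a safe input of any unfalsified model. Every unsafe step falsifies that model, so $\mathcal V_N\le N-1$. For polytopes, use statement 1 of Theorem 3, with the affine facet functions of $\mathcal S$ and $\alpha(s)=s$. Then $d_t>0$ exactly when $x_{t+1}\notin\mathcal S$.

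For the lower bounds, translate $\mathcal S$ so that $0\in\operatorname{int}\mathcal S$, and fix $z\in\partial\mathcal S$. Let $\tau_1<\dots<\tau_N$ be first coordinates of points of $\mathcal U$.

*The logarithmic lower bound.* Let $\mathcal W=\mathcal S\cap\mathbb Rz=[z',z]$. Define the models $f_i(u):=c_i(u)z$, where $c_i(u):=\epsilon(u[1]-\tau_i)$ and $\epsilon>0$ is so small that $|c_i|\le1$ on $\mathcal U$. Model $i$ is safe when $u[1]=\tau_i$.

Among $N_t\ge2$ survivors, at least $\lfloor N_t/2\rfloor$ have values $c_i(u)$ of the same strict sign. For small $\eta>0$, they are all consistent with the unsafe state $(1+\eta)z$ if the sign is positive, and with $z'-\eta z$ if it is negative. This forces $\lfloor\log_2N\rfloor$ unsafe steps.

*The set $\mathcal U$ is not a polytope.* Then it has infinitely many exposed points. Choose distinct ones $u_1,\dots,u_N$, and affine maps $c_i:\mathcal U\to[0,1]$ that vanish only at $u_i$. Let $f_i(u):=c_i(u)z$ and $\mathcal W:=[0,z]$. Model $i$ is safe at $u_i$.

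For any $u$ and small $\eta>0$, the unsafe state $(1+\eta)z$ is consistent with every model that has $c_i(u)>0$. Each step therefore falsifies at most one model, and $N-1$ unsafe steps can be forced.

*The set $\mathcal S$ is not a polytope.* Its regular boundary points have infinitely many distinct normals. Otherwise, the corresponding supporting half-spaces would define a polyhedron that contains $\mathcal S$ and whose boundary contains $\partial\mathcal S$. That polyhedron would equal $\mathcal S$.

Take $2N+2$ such normals and a vector $e$ orthogonal to none of them. After possibly replacing $e$ by $-e$, we obtain regular points $z_0,\dots,z_N$ with distinct unit normals $a_k$ satisfying $e^\top a_k>0$. The vectors $a_k/(e^\top a_k)$ are distinct. Hence, for some vector $b$, the ratios $b^\top a_k/(e^\top a_k)$ are distinct. Order the indices so that these ratios increase.

For $i=1,\dots,N$, choose $\lambda_i$ strictly between ratios $i-1$ and $i$, and put $g_i:=b-\lambda_ie$. Then
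$$\sigma_{ki}:=\operatorname{sign}(a_k^\top g_i)=\begin{cases}+1,&i\le k,\\-1,&i>k.\end{cases}$$

Since $z_k$ is regular, there is $\delta>0$ such that $z_k-\delta\sigma_{ki}g_i\in\operatorname{int}\mathcal S$ for all $k,i$. Choose a polytope $\mathcal W\subseteq\mathcal S$ that contains every $z_k$ and has all these points in its interior. Define
$$f_i(u):=\epsilon(u[1]-\tau_i)g_i,$$
with $\epsilon>0$ so small that $\epsilon|u[1]-\tau_i|\le\delta$ on $\mathcal U$. Model $i$ is safe when $u[1]=\tau_i$.

Given $u$, let $k$ be the number of indices $i$ with $\tau_i\le u[1]$. If $\tau_i\ne u[1]$, then $f_i(u)=s\sigma_{ki}g_i$ for some $s\in(0,\delta]$, and so $z_k-f_i(u)\in\operatorname{int}\mathcal W$. For small $\eta>0$, the unsafe state $z_k+\eta a_k$ is consistent with all these models. Again, each step falsifies at most one model. ∎

*Proof of Proposition 1.* Direct substitution gives
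$$B(x^+)=(1-\kappa)B(x)-\|u-\theta\|^2+w,$$
so $u=\theta$ satisfies (3). The predictions of two models differ by $|(\theta-\theta')^\top(2u-\theta-\theta')|\le2\sqrt3\|\theta-\theta'\|$.

Restrict $\theta$ to the grid $\{0,1/\nu,\dots,1\}^3$, which has more than $\nu^3$ points. The adversary sets
$$B(x^+)=(1-\kappa)B(x)-\frac1{4\nu^2}.$$
This is consistent with every $\theta$ satisfying $\|u-\theta\|\ge1/(2\nu)$, so each step falsifies at most one grid point. After $\nu^3$ steps,
$$B=-\frac{\nu}{4}\big(1-(1-\kappa)^{1/\kappa}\big)\le-\frac{\nu}{8}.\qquad∎$$

## Appendix E. Proof of Theorem 5

Let $\nu$ be the largest integer with $(m+1)(\nu+2)\le n-1$. Then $\nu\ge3$ and $n\le2(m+1)\nu$. Let $\mathcal G$ be the set of non-negative integer vectors in $\mathbb R^{m+1}$ whose entries sum to $\nu$. Its size $Z=\binom{\nu+m}{m}$ satisfies
$$\max\{4,\nu^m/m!\}\le Z\le n^m.$$

**Lemma 2.** There are affine maps $c_{v,j}:\mathcal U\to[-\frac14,\frac14]$, for $v\in\mathcal G$ and $1\le j\le n-1$, with the following properties:

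(a) For each $v$, some $u\in\mathcal U$ satisfies $c_{v,j}(u)\le0$ for all $j$.

(b) For each $u\in\mathcal U$, there is a $j$ such that $c_{v,j}(u)>0$ for all but at most one $v$.

*Proof.* Identify $\mathbb R^m$ affinely with $\{u\in\mathbb R^{m+1}\mid\sum_iu[i]=\nu\}$, in such a way that $\mathcal G$ lies in the relative interior of $\mathcal U$. Put $\gamma:=1/(2m+2)$. For small $\epsilon>0$, define
$$\tilde v[i]:=v[i]+\epsilon\big((m+1)v[i]^2-\|v\|^2\big).$$
The perturbations sum to zero, so $\tilde v\in\mathcal U$.

Index the constraints by pairs $(i,k)$ with $1\le i\le m+1$ and $0\le k\le\nu+1$, and set
$$c_{v,(i,k)}(u):=\begin{cases}u[i]-(k-1)-\gamma,&v[i]<k,\\ k+\frac12-u[i],&v[i]>k,\\ \tilde v[i]-u[i]-2\epsilon v^\top(u-\tilde v),&v[i]=k.\end{cases}$$
Any remaining constraints are identically zero. A final positive rescaling gives the required range. All $O(\cdot)$ terms below are uniform on $\mathcal U$.

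For small $\epsilon$, property (a) holds with $u=\tilde v$.

For (b), if $u[i]>\nu+\gamma$ for some $i$, use the constraint $(i,\nu+1)$. Otherwise, let $z[i]\le\nu$ be the least non-negative integer with $u[i]\le z[i]+\gamma$. For every $i$, we have $c_{v,(i,z[i])}(u)>0$ whenever $v[i]\ne z[i]$. It remains to choose $i$ and to handle those $v$ with $v[i]=z[i]$. The integer $\sum_iz[i]$ is at least $\nu-\frac12$, so there are two cases.

*Case 1: $\sum_iz[i]\ge\nu+1$.* Some $i$ has $z[i]-u[i]\ge1/(m+1)$. For $v[i]=z[i]$, this gives
$$c_{v,(i,z[i])}(u)\ge\frac1{m+1}-O(\epsilon)>0.$$

*Case 2: $\sum_iz[i]=\nu$.* Then $z\in\mathcal G$. Choose $i$ to maximize $(\tilde z-u)[i]$. The entries of $\tilde z-u$ sum to zero, so this maximum is at least $\|\tilde z-u\|_\infty/m$.

Let $v\ne z$ with $v[i]=z[i]$. Then $\tilde v[i]-\tilde z[i]=\epsilon(\|z\|^2-\|v\|^2)$. For small $\epsilon$,
$$\begin{aligned}c_{v,(i,z[i])}(u)&=(\tilde z-u)[i]+2\epsilon v^\top(\tilde z-u)+\epsilon\|z-v\|^2+O(\epsilon^2)\\&\ge\Big(\frac1m-2\epsilon\nu\Big)\|\tilde z-u\|_\infty+2\epsilon-O(\epsilon^2)>0.\end{aligned}$$
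Thus $z$ is the only possible exception. ∎

*Proof of Theorem 5.* Assign to each $s\in\mathbb R$ a map $\chi_s:\{1,\dots,N\}\to\mathcal G$, so that every such map occurs for some $s\in[0,\frac12]$. Let $\mathcal W:=[0,\frac12]^n$. For a model $\theta$ and a state $x$, write $v=\chi_{x[n]}(\theta)$ and define
$$f(x,u;\theta)[j]:=-c_{v,j}(u)\quad(j<n),\qquad f(x,u;\theta)[n]:=0.$$
By Lemma 2(a), these models form an instance for $\mathcal S=[0,1]^n$.

The last coordinate of the next state falsifies no model. Through this coordinate and the choice of $x_0$, the adversary ensures that $\chi_{x_t[n]}$ distributes the $N_t$ survivors as evenly as possible over $\mathcal G$.

Given $u_t$, take $j$ from Lemma 2(b). Set $x_{t+1}[j]=-\eta$ for small $\eta>0$, and set $x_{t+1}[j']=\frac14$ for all other $j'<n$. This state is unsafe, and it is consistent with every survivor whose $v$ has $c_{v,j}(u_t)>0$. As long as $N_t\ge Z$,
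$$N_{t+1}\ge N_t-\lceil N_t/Z\rceil\ge(1-2/Z)N_t\ge e^{-3/Z}N_t,$$
where the last inequality uses $Z\ge4$.

The adversary therefore forces at least $\frac Z3\ln(N/Z)$ unsafe steps. Since $N\ge n^{2m}\ge Z^2$, this is at least $\frac Z6\ln N$. The theorem follows with $c_m=1/\big(6\,m!\,(2m+2)^m\big)$. ∎

## References

[1] C. Liu, A. Alan, S. Shi, and B. De Schutter. Robust adaptive discrete-time control barrier certificate. arXiv:2508.08153, 2025.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Transactions on Automatic Control*, 62(8), 2017.

[3] A. Agrawal and K. Sreenath. Discrete control barrier functions for safety-critical control of discrete systems with application to bipedal robot navigation. In *Robotics: Science and Systems*, 2017.

[4] A. J. Taylor and A. D. Ames. Adaptive safety with control barrier functions. In *American Control Conference*, 2020.

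[5] B. T. Lopez, J.-J. E. Slotine, and J. P. How. Robust adaptive control barrier functions: An adaptive and data-driven approach to safety. *IEEE Control Systems Letters*, 5(3), 2021.

[6] B. T. Lopez and J.-J. E. Slotine. Unmatched control barrier functions: Certainty equivalence adaptive safety. arXiv:2207.13873, 2022.

[7] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue. Online robust control of nonlinear systems with large uncertainty. In *AISTATS*, 2021. Extended version: arXiv:2103.11055.

[8] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. In *SODA*, 2020.

[9] Chasing nested convex bodies optimally. arXiv:2612.21049, 2026.

[10] M. Muehlebach, Z. He, and M. I. Jordan. The sample complexity of online reinforcement learning: A multi-model perspective. arXiv:2501.15910, 2025.

[11] I. Tabbara and H. Sibai. Learning ensembles of vision-based safety control filters. arXiv:2412.02029, 2024.

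[12] M. F. AL-Sunni et al. LBA-CBF: Rapidly adaptive safety filters via parallel dynamics inference. arXiv:2610.08765, 2026.

[13] P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36, 1999.

[14] D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *ICML*, 2020.

[15] I. Doron-Arad, I. Mehalel, and E. Mossel. Online realizable regression and applications for ReLU networks. arXiv:2602.19172, 2026.

[16] P. Dewasurendra. Multiscale reward hedging from correct demonstrations. arXiv:2608.06825, 2026.

[17] S. Bubeck, M. B. Cohen, J. R. Lee, and Y. T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. In *SODA*, 2019.

[18] A. J. Hoffman. On the covering of polyhedra by polyhedra. *Proceedings of the American Mathematical Society*, 23, 1969.

[19] M. D. Kovalev. A property of convex sets and its application. *Matematicheskie Zametki*, 44, 1988.

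[20] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, second edition, 2014.
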